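# Nonexistence of Strong Solutions in Single-Input Adaptive LQG Control Without a Lag

Claude

*Autonomous unpublished manuscript*

***Abstract*—Duncan, Guo, and Pasik-Duncan solved the continuous-time adaptive linear quadratic Gaussian problem with a certainty equivalence control whose gain is frozen between integer times. It is shown that this lag cannot simply be dropped. Consider a system of any order with one input, nonsingular noise, and a positive definite state cost. If the gain in their scheme is computed from the current estimate, then the closed loop has no strong solution, whatever the plant and the initial data. Nor can the control be realized causally from the observed state and the controller's own randomization. This holds for all smooth weights, including ordinary least squares. The estimate crosses unstabilizable models with finite control energy, and the noise does not determine the side on which it leaves them. For a controllable plant and smooth weights in the original class, every global weak solution is nevertheless strongly consistent and optimal, and for first-order plants such a solution exists.**

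***Index Terms*—Adaptive control, certainty equivalence, least squares, strong solutions, Tanaka's equation.**

## I. INTRODUCTION

The certainty equivalence principle prescribes, at each instant, the feedback that is optimal for the current estimate of the system. In continuous time this prescription is a nonlinear stochastic differential equation, and it defines a controller only if the equation can be solved causally. For the linear-quadratic-Gaussian (LQG) problem the difficulty is that the Riccati gain is unbounded near models that are not stabilizable. In discrete time an estimate typically jumps over the singular models; for the self-tuning regulator, for example, it suffices that the noise have no atoms [5]. A continuous estimate cannot jump.

Duncan, Guo, and Pasik-Duncan [1] obtained a self-optimizing continuous-time control under controllability and observability alone. They combined weighted least squares (WLS) [2], [3] with the random regularization of [2] and a diminishing excitation. They list strong solvability of the closed loop as one of three main technical questions, and they settle it by a lag: the gain is recomputed only at integer times. The extension to stabilizable and detectable systems in [4] keeps the lag. Neither paper decides whether it is needed.

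In this paper the lag is removed and the rest of the scheme is retained. The system is assumed to have one input, nonsingular noise, and a positive definite state cost. It is proved that the resulting closed loop has no strong solution, for any plant of any order and any initial data. The obstruction is not an explosion. For controllable first-order plants and the weights of [1], a weak solution exists for all time, identifies the plant, and attains the optimal cost. It requires randomness that is contained neither in the plant noise nor in the excitation and regularization variables.

The mechanism goes back to Tanaka's equation $dx=\operatorname{sgn}(x)\,dW$, in which the noise determines $|x|$ but not the signs of the excursions of $x$ [11]. Related equations are treated in [7] and [8]. The closest result in adaptive control is due to Beneš, Karatzas, and Rishel [6]. They consider a scalar Bayesian problem with bounded controls and an input gain of unknown sign, and find that the optimal bang-bang law has no strict-sense realization. Another control problem without a strong solution is given in [9].

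The present equation differs from these examples. It comes from the standard Riccati gain and least squares recursions, has arbitrary dimension, and has no exact reflection symmetry. The last point matters, because adding an arbitrarily small independent noise to Tanaka's equation restores strong solvability [10]. The main new step is a coupling estimate that takes the place of symmetry.

Section II describes the control and states the results. Section III proves the nonexistence theorem, and Section IV treats weak solutions. Section V contains concluding remarks, and the coupling estimate is proved in the Appendix.

## II. THE UNLAGGED CONTROLLER AND MAIN RESULTS

### A. The LQG Problem

The system and the cost are

$$dX(t)=AX(t)\,dt+BU(t)\,dt+D\,dW(t) \tag{1}$$

$$J(U)=\limsup_{T\to\infty}\frac1T\int_0^T\big(X^TQ_1X+Q_2U^2\big)\,dt \tag{2}$$

where $X(t)\in\mathbb R^n$, $X(0)$ is deterministic, and $W$ is a standard Wiener process. The following assumption is made throughout.

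**A1)** The input is scalar, $D$ is an invertible $n\times n$ matrix, $Q_1>0$, and $Q_2>0$.

A *model* is a matrix $\vartheta=[\hat A\ \hat B]^T$, and the true model is $\theta=[A\ B]^T$. For a stabilizable model let $R(\vartheta)$ be the positive solution of the Riccati equation and $L(\vartheta)$ the optimal gain:

$$\hat A^TR+R\hat A-R\hat BQ_2^{-1}\hat B^TR+Q_1=0,\qquad L(\vartheta)=-Q_2^{-1}\hat B^TR(\vartheta). \tag{3}$$

The function $L$ is smooth on the open set of stabilizable models. For a known controllable plant the minimal cost is $\operatorname{tr}(D^TR(\theta)D)$.

### B. Estimation, Regularization, and Excitation

The ingredients are those of [1]. With $\varphi=[X^T\ U]^T$, the WLS estimate is given by

$$d\theta(t)=a(t)P(t)\varphi(t)\,[dX^T(t)-\varphi^T(t)\theta(t)\,dt] \tag{4}$$

$$dP(t)=-a(t)P(t)\varphi(t)\varphi^T(t)P(t)\,dt \tag{5}$$

$$a(t)=1/f(r(t)),\qquad r(t)=\|P^{-1}(0)\|+\int_0^t|\varphi|^2\,ds. \tag{6}$$

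Here $\theta(0)$ is a controllable model, $P(0)>0$, and $f\ge1$ is smooth and nondecreasing. Ordinary least squares is the case $f\equiv1$. The class $\mathbb F$ of [1] requires in addition that

$$f(x^2)=O(f(x)),\qquad \int^\infty\frac{dx}{xf(x)}<\infty. \tag{7}$$

Let $\Gamma(\vartheta)$ be the product of the Gram determinants of the controllability matrix of $(\hat A,\hat B)$ and the observability matrix of $(\hat A,Q_1^{1/2})$. This polynomial is positive exactly at the controllable models. Put $\Gamma_k(x)=\Gamma(\theta(k)-P^{1/2}(k)x)$. Let $\eta_1,\eta_2,\dots$ be independent and uniform on the unit ball of matrices, fix $\gamma>0$, and set $\beta_0=0$ and

$$\beta_k=\begin{cases}\eta_k,&\text{if }\Gamma_k(\eta_k)\ge(1+\gamma)\Gamma_k(\beta_{k-1})\\ \beta_{k-1},&\text{otherwise.}\end{cases} \tag{8}$$

For $t\in[k,k+1)$ the regularized estimate and the excitation are

$$\hat\theta(t)=\theta(t)-P^{1/2}(t)\beta_k \tag{9}$$

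$$\xi(t)=\gamma_k[V(t)-V(k)] \tag{10}$$

where $V$ is an independent scalar Wiener process, $\gamma_0=0$, and $\gamma_k^2=k^{-1/2}\log k$ for $k\ge1$. Since $\Gamma_k(\beta_k)\ge\Gamma_k(\eta_k)/(1+\gamma)$, each $\hat\theta(k)$ is controllable a.s.

The control of [1] is

$$U(t)=L(\hat\theta(\lfloor t\rfloor))X(t)+\xi(t). \tag{11}$$

The control studied here is

$$U(t)=L(\hat\theta(t))X(t)+\xi(t). \tag{12}$$

### C. Solutions of the Closed Loop

Let $\mathcal K$ be the closure of the set $\{(\vartheta,x,L(\vartheta)x):\vartheta\text{ stabilizable},\ x\in\mathbb R^n\}$.

*Definition 1:* Consider a filtered probability space on which $(W,V)$ is a Wiener process and each $\eta_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-}$. A *weak solution* of (12) on $[0,T]$ is a progressive process $U$ with $\int_0^TU^2dt<\infty$ a.s., such that the processes given by (1), (4)–(6), and (8)–(10) satisfy

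$$(\hat\theta(t),\,X(t),\,U(t)-\xi(t))\in\mathcal K\quad\text{for a.e. }t,\ \text{a.s.} \tag{13}$$

The solution is called:

- *proper* if $\hat\theta(t)$ is stabilizable for a.e. $t$;
- *strong* if $U$ is progressive for the augmented filtration generated by $W$, $V$, and $(\eta_k,\ k\le t)$;
- a *feedback solution* if the same holds with $X$ in place of $W$.

At a stabilizable estimate, (13) is exactly (12). Allowing solutions that are not proper only strengthens the nonexistence result.

### D. The Main Results

*Theorem 1:* Let A1) hold. For every $(A,B)$, every smooth nondecreasing $f\ge1$, all initial data, and every $T>2$, the closed loop (12) has neither a strong solution nor a feedback solution on $[0,T]$.

*Remark 1:* The number 2 is the time at which the excitation starts. The proof uses the rule (8) and the values of $\gamma_k$ only through the facts that $\gamma_2>0$ and that $\hat\theta(2)$ is controllable. It therefore applies, for every $T>0$, to least squares without regularization if $\gamma_0>0$.

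One might try to define (12) by letting the lag tend to zero. On one probability space let

$$U_j(t)=L\big(\hat\theta_j(\lfloor jt\rfloor/j)\big)X_j(t)+\xi(t)$$

be the control with lag $1/j$, where $X_j$ and $\hat\theta_j$ are the state and estimate that it generates. If a sampled estimate is not stabilizable, it is replaced in this formula by a measurably chosen stabilizable model within distance $1/j$.

*Corollary 1:* Under the assumptions of Theorem 1, no subsequence of $(U_j)$ converges in probability in $L^2[0,T]$.

In the weak sense the conclusions of [1] survive.

*Theorem 2:* Let A1) hold, let $(A,B)$ be controllable, and let $f\in\mathbb F$ be smooth.

1) Every weak solution on $[0,\infty)$ satisfies $\hat\theta(t)\to\theta$ and $J(U)=\operatorname{tr}(D^TR(\theta)D)$ a.s.
2) If $n=1$, a proper weak solution on $[0,\infty)$ exists.

## III. PROOF OF THEOREM 1

The proof begins with an equation that has a simple pole on a hyperplane. Let $\sigma$ and $b$ be bounded Lipschitz coefficients on $\mathbb R^d$. Let $s$ be the first row of $\sigma$, and assume that $|s|\ge c>0$. Writing $\varepsilon$ for the first coordinate of $Z$, consider

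$$dZ=\varepsilon^{-1}\sigma(Z)\,d\mathbf W+\varepsilon^{-2}b(Z)\,dt \tag{14}$$

where $\mathbf W$ is a vector Wiener process. A solution is required to have $\tau(t)=\int_0^t\varepsilon^{-2}<\infty$. In the clock $\tau$ the equation becomes

$$d\bar Z=\sigma(\bar Z)\,d\bar W+b(\bar Z)\,d\tau \tag{15}$$

and the original variables are recovered from

$$t(\tau)=\int_0^\tau\bar\varepsilon^2,\qquad \mathbf W(t(\tau))=\int_0^\tau\bar\varepsilon\,d\bar W,\qquad Z(t(\tau))=\bar Z(\tau). \tag{16}$$

In Lemmas 1–3 the constants depend only on $\sigma$ and $b$.

*Lemma 1:* From every initial point, (14) has a weak solution on $[0,\infty)$. Suppose another process starts at that point and satisfies (14) until it leaves a bounded open set at a finite time. Then the stopped process and the entire path of its driving noise have the same joint law as for this solution.

*Proof:* Equation (15) has a pathwise unique solution. Since $|s|\ge c$, the process $\bar\varepsilon$ spends no time at zero, so $t(\tau)$ is strictly increasing. By Itô's formula,

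$$\bar\varepsilon^2(\tau)\ge c^2\tau-C\int_0^\tau|\bar\varepsilon|+2\int_0^\tau\bar\varepsilon\,s\,d\bar W.$$

On $\{t(\infty)<\infty\}$ the first integral is $O(\sqrt\tau)$ and the second converges. Then $\bar\varepsilon^2\to\infty$, which contradicts $t(\infty)<\infty$. Thus (16) defines a global solution, and $\mathbf W$ is a Wiener process by Lévy's theorem.

Conversely, the time change turns any stopped solution of (14) into a stopped solution of (15). This determines the law of the stopped pair $(Z,\mathbf W)$. After the stopping time, $\mathbf W$ continues as an independent Wiener process. □

Until $\varepsilon$ vanishes, the coefficients of (14) are locally Lipschitz and the solution is strong. The next lemma says that a noise path which carries the solution away on one side of the pole would usually do so on the other side as well.

*Lemma 2:* There are $C,h_0>0$ with the following property. Let $0<\delta<h\le h_0$ and $y\in\mathbb R^{d-1}$. Let $Z^\pm$ solve (14) from $(\pm\delta,y)$ with the same $\mathbf W$, and let $E^\pm$ be the event that $|\varepsilon^\pm|$ reaches $h$ before $0$. Then

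$$\mathbb P(E^\pm)\le(1+Ch)\frac\delta h,\qquad \mathbb P(E^+\cap E^-)\ge(1-C\sqrt h)\frac\delta h. \tag{17}$$

This lemma is proved in the Appendix.

*Lemma 3:* Let $Z$ be the solution of Lemma 1 from $(0,y)$, and let $S_h$ be the sign of $\varepsilon$ when $|\varepsilon|$ first equals $h$. For all small $h$ and every Borel functional $\psi$ of the entire noise path with $|\psi|\le1$,

$$\big|\mathbb E[S_h\,\psi(\mathbf W)]\big|\le C\sqrt h. \tag{18}$$

*Proof:* Let $c_1,c_2,\dots$ be independent fair signs, independent of $\bar W$. Let $\bar Z^\delta$ follow (15) with the following change. At the $i$th time that its first coordinate is zero, beginning with time zero, this coordinate is reset to $c_i\delta$. Call the subsequent motion the $i$th *attempt*. It succeeds if the first coordinate reaches $\pm h$ before $0$. After the first success, whose index is denoted by $I$, no more resets are made.

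By (17), each attempt succeeds with conditional probability at least $\delta/(2h)$. Hence $\mathbb EI\le2h/\delta$. The partial sums of the resets form a martingale, so

$$\mathbb E\max_{j\le I}\Big|\delta\sum_{i\le j}c_i\Big|^2\le4\delta^2\,\mathbb EI\le8\delta h.$$

By Gronwall's inequality, $\bar Z^\delta\to\bar Z$ locally uniformly in probability as $\delta\to0$.

Define $Z^\delta$ and $\mathbf W^\delta$ from $\bar Z^\delta$ by (16). The limiting clock is strictly increasing and unbounded, so $\mathbf W^\delta\to\mathbf W$ locally uniformly in probability. Also $c_I\to S_h$ in probability, because $|\bar\varepsilon|$ exceeds $h$ immediately after reaching it.

The process $\mathbf W^\delta$ is a Wiener process for a filtration whose initial $\sigma$-algebra contains all the $c_i$. It is therefore independent of them. Each attempt is a strong solution driven by $\mathbf W^\delta$. Let $E_i^\pm$ be the event that the $i$th attempt would succeed with $c_i=\pm1$. These two events and $\{I\ge i\}$ are determined by $\mathbf W^\delta,c_1,\dots,c_{i-1}$. Averaging over $c_i$ gives

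$$\mathbb E[c_I\psi(\mathbf W^\delta)]=\frac12\sum_i\mathbb E\Big[\psi(\mathbf W^\delta)\,1_{\{I\ge i\}}\big(1_{E_i^+}-1_{E_i^-}\big)\Big].$$

Given the past at the start of the attempt, (17) bounds the probability of the symmetric difference of $E_i^+$ and $E_i^-$ by $C\delta/\sqrt h$. Thus

$$\big|\mathbb E[c_I\psi(\mathbf W^\delta)]\big|\le C\delta h^{-1/2}\,\mathbb EI\le C\sqrt h.$$

Letting $\delta\to0$ proves (18) for continuous $\psi$. The general case follows by approximation in $L^1$ of Wiener measure. □

Now return to the adaptive system. For $2<t<\min(T,3)$ its full state is

$$z=(t,\xi,X,\hat\theta,P,r,\beta_2).$$

With $\mathbf W=(W,V)$, the state satisfies

$$dz=(G_0+UG_1)\,d\mathbf W+(g_0+Ug_1+U^2g_2)\,dt \tag{19}$$

where the $G_i$ and $g_i$ are smooth functions of $z$. For a model put

$$\mathcal C=[\hat B,\hat A\hat B,\dots,\hat A^{n-1}\hat B],\qquad\varepsilon=\det\mathcal C.$$

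Call $z$ a *crossing state* if the following conditions hold:

- the range of $\mathcal C$ is a hyperplane $w^\perp$, and $w^T\hat A=\mu w^T$ with $\mu>0$;
- $w^TX\ne0$;
- $(\nabla\varepsilon)G_1\ne0$.

*Lemma 4:* Near a crossing state there are smooth coordinates, the first being $\varepsilon$, and a coordinate ball $O$ centered at that state, in which every weak solution of (12) satisfies an equation of the form (14).

*Proof:* Since $Q_1>0$, the imaginary eigenvalues of the Hamiltonian matrix associated with (3) are the imaginary uncontrollable eigenvalues of the model. There are none at a crossing state. Hence the monic polynomial $\chi$ whose roots are the $n$ stable eigenvalues of the Hamiltonian depends smoothly on the model nearby.

For a controllable model, $\chi$ is the characteristic polynomial of $\hat A+\hat BL$. Ackermann's formula gives

$$\varepsilon L=\ell,\qquad \ell x:=-\det[\hat B,\dots,\hat A^{n-2}\hat B,\ \chi(\hat A)x]. \tag{20}$$

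The row vector $\ell$ is smooth near the crossing state. At that state the first $n-1$ columns in (20) span $w^\perp$, and $\chi(\mu)>0$. So $\ell$ is a nonzero multiple of $w^T$, and $\ell X\ne0$ in a neighborhood.

By continuity, (13) implies $\varepsilon(U-\xi)=\ell X$ in this neighborhood. Thus, for a.e. time spent there, $\varepsilon\ne0$ and $U=\ell X/\varepsilon+\xi$. Finite control energy then gives $\int\varepsilon^{-2}dt<\infty$.

Since $\nabla\varepsilon\ne0$, the function $\varepsilon$ can be taken as a coordinate. Substituting $U$ in (19) and applying Itô's formula gives (14) with smooth coefficients. At the center, $s=(\ell X)(\nabla\varepsilon)G_1\ne0$. Choose a closed ball on which $|s|\ge c>0$, and extend the coefficients to the whole space by nearest-point projection onto it. □

*Lemma 5:* For every weak solution on $[0,T]$, $T>2$, there is a crossing state each of whose neighborhoods is visited with positive probability.

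*Proof:* Let $\mathcal R$ be the set of states each of whose neighborhoods is visited with positive probability. It is closed in the state space. Since $\hat\theta(2)$ is controllable and the paths are continuous on $[2,3)$, the set $\mathcal R$ contains a state with a controllable model.

On the open set where the model is controllable, the closed loop has smooth coefficients. The support theorem [12] states that the support of such a diffusion contains every solution obtained from its Stratonovich form by replacing the noise with a piecewise smooth path. Running the path at high speed makes the drift negligible. Consequently, $\mathcal R$ is preserved by the motions

$$dz=(G_0+UG_1)\,d\mathbf w,\qquad U=L(\hat\theta)X+\xi$$

with $\mathbf w$ piecewise smooth, as long as the model remains controllable.

In these motions $t,P,r,\beta_2$ are constant and $d\hat\theta=aP\varphi\,dX^T$. Since $D$ is invertible and $\gamma_2>0$, the path of $(X,U)$ can be prescribed freely. In particular, $\xi$ can be moved to any value while $X$ and $\hat\theta$ stay fixed.

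Partition $P$ according to $(X,U)$, and put

$$p=P_{xu}/P_{uu},\qquad \Sigma=P_{xx}-P_{uu}pp^T>0,\qquad F=\hat A-\hat Bp^T.$$

The determinant $\varepsilon$ is invariant under feedback, so $\varepsilon=\det\mathcal C(F,\hat B)$. The motions take the form

$$dF=a\,dX\,X^T\Sigma,\qquad d\hat B=aP_{uu}(U+p^TX)\,dX. \tag{21}$$

The first motion creates an unstable mode. Starting from values $X_0,F_0,\hat B$, hold $U=-p^TX$ and let $X=X_0+u\hat B$ with $u$ increasing from zero. Then $\hat B$ is constant and

$$F=F_0+a\hat B\big(uX_0+\tfrac12u^2\hat B\big)^T\Sigma.$$

This is a feedback transformation, so controllability is preserved. As $u\to\infty$, the matrix $2F/(au^2)$ tends to $\hat B\hat B^T\Sigma$. The limit has the simple eigenvalue $\hat B^T\Sigma\hat B>0$ with left eigenvector $\Sigma\hat B$. Thus, for large $u$, $F$ has a simple real eigenvalue $\mu>0$ whose left eigenvector $w$ satisfies $w^TX\ne0$ and $w^T\hat B\ne0$. Fix such a $u$.

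The second motion makes this mode uncontrollable. Let $v$ be the right eigenvector with $w^Tv=w^T\hat B$, and put $B_\lambda=\hat B-(1-\lambda)v$. The invariant splitting $\mathbb R^n=\mathbb Rv\oplus w^\perp$ shows that

$$\det\mathcal C(F,B_\lambda)=\lambda\det\mathcal C(F,\hat B) \tag{22}$$

and that $\mathcal C(F,B_0)$ has range $w^\perp$.

Fix $\lambda\in(0,1)$. Hold $U+p^TX=M$ and move $X$ along a segment by $-(1-\lambda)v/(aP_{uu}M)$. By (21), $\hat B$ moves along a segment to $B_\lambda$, while $X$ and $F$ change by $O(1/M)$. By (22), the model stays controllable if $M$ is large. Finally move $\xi$ to zero.

Letting $M\to\infty$ and then $\lambda\to0$ shows that $\mathcal R$ contains a state with this $X$ and the model $(F+B_0p^T,B_0)$. It satisfies the first two conditions for a crossing state. The columns of $G_1$ move $\hat B$ in every direction with $F$ fixed, so the third condition follows from (22). □

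*Proof of Theorem 1:* Take any weak solution, a crossing state from Lemma 5, and the ball $O$ from Lemma 4. Let $\rho$ be the first time at which $z$ lies in the closed concentric ball of half the radius and $\varepsilon=0$. A solution of (15) that starts near enough to the center reaches this set before leaving $O$ with positive probability, because $|s|\ge c$. Hence $\mathbb P(\rho<T)>0$.

On this event condition on the past at $\rho$, and let $\mathbf W$ denote the increments of the noise after $\rho$. Let $\rho'$ be the subsequent exit time from $O$. It is finite because $t$ is part of the state. Let $H_h$ be the event that $|\varepsilon|$ reaches $h$ between $\rho$ and $\rho'$, and let $S_h$ be the sign when it first does so. Then $\mathbb P(H_h)\to1$ as $h\to0$. Lemmas 1 and 3 show that every Borel $\psi$ with $|\psi|\le1$ satisfies

$$\mathbb P\big(H_h\cap\{S_h=\psi(\mathbf W)\}\big)\le\tfrac12+C\sqrt h. \tag{23}$$

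If the solution is strong, then $S_h1_{H_h}$ is a function of $\mathbf W$ under the conditioning. Choosing this function as $\psi$ contradicts (23) for small $h$.

Suppose instead that it is a feedback solution. Put

$$W'(t)=W(t)+\int_0^t1_{[\rho,\rho']}D^{-1}\theta^T\varphi\,ds.$$

Since $r$ is bounded on $O$, the added drift has bounded energy. By Girsanov's theorem, $(W',V)$ is a Wiener process under an equivalent measure. On $[\rho,\rho']$ one has $dX=D\,dW'$, so $z$ follows the closed loop of the plant $\theta=0$. Therefore (23) holds under the new measure with the increments of $(W',V)$ as noise.

For each rational $t<\min(T,3)$, the state $z(t)$ is a.s. a Borel function of $\eta_1,\eta_2$ and the paths of $X,V$ up to $t$. In these functions replace $X$ after time $\rho$ by $X(\rho)+D(W'-W'(\rho))$. The result agrees with $z$ at rational times up to $\rho'$. Hence, given the past at $\rho$, the sign $S_h$ agrees on $H_h$ with a function of the increments of $(W',V)$. This again contradicts (23). □

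*Remark 2:* Inequality (23) says more than nonexistence. As $h\to0$, knowing the entire noise path gives a vanishing advantage over a coin toss in guessing the side on which the estimate leaves.

*Proof of Corollary 1:* Suppose that a subsequence converges to $U$. Then $U$ can be chosen progressive for the filtration of $W,V,\eta$. Equations (4) and (5) have the explicit solution

$$P^{-1}(t)=P^{-1}(0)+\int_0^ta\varphi\varphi^Tds,\qquad P^{-1}(t)\tilde\theta(t)=P^{-1}(0)\tilde\theta(0)+\int_0^ta\varphi\,(D\,dW)^T$$

where $\tilde\theta(t)=\theta(t)-\theta$. Thus $X_j,r_j,P_j,\theta_j$ converge uniformly in probability to the processes generated by $U$. Pass to a subsequence along which this convergence is almost sure and $U_j\to U$ a.e.

For the limit, $\Gamma_k$ is a nonconstant polynomial, and $\eta_k$ is independent of $(\Gamma_k,\beta_{k-1})$. So a tie in (8) has probability zero. By induction, each $\beta_k$ with $k\le T$ eventually agrees with that of the limit. Since $\mathcal K$ is closed, (13) holds for $U$. Thus $U$ is a strong solution, contrary to Theorem 1. □

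## IV. PROOF OF THEOREM 2

In this section the constants may depend on the sample path. For $f\in\mathbb F$ there is an $l\ge1$ with $f(x)=O(\log^lx)$ [1, Remark 1]. The next result is [1, Lemma 1]. It is stated there for $\zeta=\infty$, and its martingale proof applies without change on a stochastic interval.

*Lemma 6:* Let $f\in\mathbb F$, and let $U$ have locally finite energy on $[0,\zeta)$, where $\zeta$ is a predictable time. Then, a.s.,

$$\sup_{t<\zeta}|P^{-1/2}(t)\tilde\theta(t)|<\infty,\qquad \int_0^\zeta a\,|\tilde\theta^T\varphi|^2dt<\infty$$

and $\theta(t)$ converges as $t\to\zeta$.

Suppose that $\hat\theta(t)\to\bar\theta$ as $t\to\zeta$, and put $\Delta=\bar\theta-\theta$. Since $P^{-1}$ increases and $\beta_k$ is bounded, Lemma 6 shows that $\operatorname{tr}(\Delta^TP^{-1}(t)\Delta)$ is bounded. Therefore

$$\int_0^t|\Delta^T\varphi|^2ds\le Cf(r(t)),\qquad t<\zeta. \tag{24}$$

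*Proof of Theorem 2-1):* First, the regularization terminates, by the argument of [1] and [2]. The polynomials $\Gamma_k$ converge locally uniformly to a polynomial $\Gamma_\infty$. It is not zero, because $\theta=\theta(k)-P^{1/2}(k)x_k$ with $x_k$ bounded. The $\eta_k$ visit every open subset of the ball infinitely often, so $\limsup\Gamma_k(\beta_k)>0$. From some index on, $\Gamma_\infty(\beta_k)$ is therefore positive and each change in (8) multiplies it by at least $1+\gamma/2$. Thus there are finitely many changes, and $\hat\theta(t)$ converges to a controllable model $\bar\theta=[\bar A\ \bar B]^T$.

Next, the closed loop is stable. Write $L(t)=L(\hat\theta(t))$ and $\bar L=L(\bar\theta)$. For large $t$,

$$dX=(\bar A+\bar B\bar L)X\,dt+\big[\bar B((L(t)-\bar L)X+\xi)-\Delta^T\varphi\big]dt+D\,dW.$$

Let $m_k$ and $\omega_k$ be the suprema of $|X|$ and $|\mathbf W-\mathbf W(k)|$ on $[k,k+1]$, and let $d_k^2=\int_k^{k+1}|\Delta^T\varphi|^2dt$. The matrix $\bar A+\bar B\bar L$ is stable. Variation of constants, with integration by parts in the noise term, gives the pathwise bound

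$$m_k\le C\sum_{j\le k}\alpha^{k-j}(1+\omega_j+d_j+\epsilon_jm_j)$$

with $\alpha<1$ and $\epsilon_j\to0$. The $\omega_j$ are independent and identically distributed with Gaussian tails. By (24), the sum of $m_j^2$ over $j<k$ is $O(k+f(r(k)))$, and their maximum is $O(\log k+f(r(k)))$. Since $r(k)\le C(k+\sum_{j<k}m_j^2)$, it follows that

$$r(k)=O(k),\qquad \sum_{j<k}m_j^2=O(k),\qquad \max_{j<k}m_j^2=O(\log^lk). \tag{25}$$

To prove consistency, the gain is compared with a frozen one. By (5), $\int_0^\infty a|P\varphi|^2dt\le\operatorname{tr}P(0)$. Hence the martingale part of $\theta(t)$ has bounded quadratic variation. Its drift has finite total variation by Lemma 6 and the Cauchy–Schwarz inequality. The matrix $P^{1/2}$ is nonincreasing, so it also has finite total variation. Doob's inequality now gives

$$\sum_k\sup_{t\in[k,k+1)}|\hat\theta(t)-\hat\theta(k)|^2<\infty. \tag{26}$$

On $[k,k+1]$, let $\varphi^\circ$ be the regressor generated from $X(k)$ by the control $L(k)X+\xi$, and put $y_k=\int_k^{k+1}\varphi^\circ dt$. For large $k$,

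$$\int_k^{k+1}|\varphi-\varphi^\circ|^2dt\le Cm_k^2\sup_{t\in[k,k+1)}|L(t)-L(k)|^2.$$

Together with (24)–(26), this yields

$$\sum_{j<k}|\Delta^Ty_j|^2=O(\log^lk). \tag{27}$$

Given $\mathcal F_k$, the vector $y_k$ is Gaussian with mean $O(|X(k)|)$ and covariance between $c\gamma_k^2I$ and $CI$. For the lower bound, note that $W$ contributes at least $cI$ to the covariance of its state component. The input component minus $L(k)$ times the state component is $\int_k^{k+1}\xi\,dt$, which is independent of $W$ and has variance $\gamma_k^2/3$.

The differences $y_ky_k^T-\mathbb E[y_ky_k^T\mid\mathcal F_k]$ have conditional second moments $O(1+m_k^2)$. By (25), the series $\sum_k(1+m_k^2)/(k\log^2k)$ converges. The martingale convergence theorem and Kronecker's lemma show that the partial sums of these differences are $o(\sqrt k\log k)$. Since $\sum_{j<k}\gamma_j^2\sim2\sqrt k\log k$,

$$\sum_{j<k}y_jy_j^T\ge c\sqrt k\,(\log k)\,I$$

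for large $k$. Comparison with (27) gives $\Delta=0$.

Finally, with $R=R(\theta)$, Itô's formula expresses the cost on $[0,T]$ as

$$T\operatorname{tr}(D^TRD)+Q_2\int_0^T(U-L(\theta)X)^2dt+2\int_0^TX^TRD\,dW-\big[X^TRX\big]_0^T.$$

The last three terms are $o(T)$, by (25), $L(t)\to L(\theta)$, and $\gamma_k\to0$. □

*Proof of Theorem 2-2):* It suffices to continue a solution from time $k$ to time $k+1$, for an arbitrary law of the state at time $k$. One then draws $\eta_{k+1}$ and repeats. During the construction $\beta_k$ and $\gamma_k$ are held fixed. The method combines a time change with the usual compactness argument for relaxed controls [14].

Adjoin $\mathbf W$ to the state $z$, and use $\log P$ and $\log r$ as coordinates, so that the state space is Euclidean. For a control value $u$, the generator of (19) has the form $\mathcal G_0+u\mathcal G_1+u^2\mathcal G_2$. Let $\mathcal M$ be the closed convex hull of the vectors $(1,u,u^2)/(1+u^2)$, that is,

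$$\mathcal M=\{\pi\in\mathbb R^3:\ \pi_0+\pi_2=1,\ \pi_1^2\le\pi_0\pi_2\}.$$

For $\pi\in\mathcal M$ the operator $\mathcal G^\pi=\sum_i\pi_i\mathcal G_i$ is a diffusion generator. Choose a continuous $\kappa(z)>0$ such that the coefficients of $\kappa\mathcal G^\pi$ are bounded uniformly in $z$ and $\pi$.

For $n=1$ the unstabilizable models are those with $\hat B=0$ and $\hat A\ge0$. For $\hat B\ne0$,

$$L=-\Big(\hat A+\sqrt{\hat A^2+\hat B^2Q_1/Q_2}\Big)\Big/\hat B.$$

At a stabilizable model let $\Pi(z)=(1,u,u^2)/(1+u^2)$ with $u=LX+\xi$. Otherwise let $\Pi(z)=(0,0,1)$. Then $\Pi$ is continuous outside the closed set

$$N=\{\hat B=0,\ \hat A\ge0,\ \hat AX=0\}.$$

Let $\Pi_j$ be mollifications of $\Pi$. The generator $\kappa\mathcal G^{\Pi_j(z)}$ has bounded continuous coefficients, so its martingale problem has a solution $z_j(\tau)$ [13]. The laws of $(z_j,\int\Pi_j(z_j)\,d\tau)$ are tight. Because $\mathcal G^\pi$ is linear in $\pi$, any limit $(z,\int\pi\,d\tau)$ solves the martingale problem for $\kappa\mathcal G^{\pi(\tau)}$. Here $\pi(\tau)\in\mathcal M$, and $\pi(\tau)=\Pi(z(\tau))$ for a.e. $\tau$ with $z(\tau)\notin N$.

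The quadratic variation rates of $X$ and $\hat\theta$ are, respectively,

$$\kappa D^2\pi_0\qquad\text{and}\qquad\kappa a^2D^2\,P\begin{bmatrix}\pi_0X^2&\pi_1X\\ \pi_1X&\pi_2\end{bmatrix}P.$$

A continuous semimartingale accumulates no quadratic variation on a level set. Thus $\pi\ne(0,0,1)$ for a.e. $\tau$ with $\hat B=0$. This excludes, up to a null set of times, the case $\hat B=0$, $\hat A>0$, $X\ne0$. It also excludes the case $\hat B=X=0$, in which $\pi_0$ must vanish. The remaining unstabilizable case is $\hat\theta=0$, $X\ne0$. It is excluded because the second rate is then nonzero.

Hence the model is stabilizable for a.e. $\tau$, and the coordinate $t$, which satisfies $dt=\kappa\pi_0\,d\tau$, is strictly increasing. Take it as the new clock, on $[k,\zeta)$ with $\zeta=t(\infty)$, and define $U$ by (12). By Lévy's theorem $\mathbf W$ is a Wiener process on this interval. The difference of the two sides of (19) is a local martingale with zero quadratic variation, so (19) holds. Moreover,

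$$\int_k^{t(\tau)}(1+U^2)\,dt=\int_0^\tau\kappa\,d\tau'. \tag{28}$$

It remains to exclude $\zeta<\infty$. On that event $\mathbf W$ converges, and so does $\hat\theta$ by Lemma 6. If the limit of $\hat B$ is nonzero, then $|U|\le C(1+|X|)$ near $\zeta$. If it is zero, the second entry of $\Delta$ is $-B\ne0$, so $|U|\le C(|X|+|\Delta^T\varphi|)$. In both cases, (24) and $f(r)=o(r)$ give

$$r(t)\le C\Big(1+\int_0^tX^2ds\Big).$$

On the other hand, (1) gives $X^2(t)\le C(1+r(t))$. By Gronwall's inequality $r$ is bounded. Then $z$ stays in a compact set, so $\kappa$ is bounded below. The right side of (28) tends to infinity while the left side stays bounded, which is a contradiction. □

## V. CONCLUDING REMARKS

Under A1), the lag in [1] is what makes the certainty equivalence law of that paper an implementable controller. Regularizing at integer times does not keep the estimate away from the unstabilizable models in between. With positive probability the estimate reaches them, and the data then fail to determine its continuation. For controllable first-order plants with the weights of [1], an optimal weak solution still exists, so the failure concerns causal realization and not performance.

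Theorem 1 does not apply to schemes that keep the estimate away from these models at all times, for example by projection onto a known set or by switching at state-dependent times. Two questions are left open. The first is global weak existence for $n\ge2$; Lemmas 1 and 4 give existence and uniqueness in law only locally, through a crossing state. The second is the case of several inputs, where the unstabilizable models have higher codimension and (20) is not available.

## APPENDIX

*Proof of Lemma 2:* An exit estimate is needed first. Let $x(\tau)$ be a scalar Itô process with drift bounded by $\sup|b|$ and quadratic variation rate between $c^2$ and $\sup|s|^2$. Let $x(0)=\delta\le u\le h_0$, and let $\tau_u$ be its exit time from $(0,u)$. If $h_0$ is small, every bounded stopping time $\tau\le\tau_u$ satisfies

$$|\mathbb Ex(\tau)-\delta|\le C\,\mathbb E\tau,\qquad \tfrac12c^2\,\mathbb E\tau\le\mathbb Ex^2(\tau)\le u\,\mathbb Ex(\tau).$$

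After decreasing $h_0$, it follows that

$$\mathbb E\tau_u\le C\delta u,\qquad |\mathbb Ex(\tau)-\delta|\le C\delta u\quad\text{for all stopping times }\tau\le\tau_u. \tag{29}$$

In particular, the probability of exit at $u$ is at most $(1+Cu)\delta/u$. Applying this to $|\varepsilon^\pm|$, each in its own clock, proves the first part of (17).

By (29) and Markov's inequality, $\mathbb P(\tau_h>u^2)$ is at most $C\delta/u$ for $u\le h$, and at most $C\delta h/u^2$ for $u>h$. Therefore

$$\mathbb E\tau_h^{3/4}=\frac32\int_0^\infty u^{1/2}\,\mathbb P(\tau_h>u^2)\,du\le C\delta\sqrt h. \tag{30}$$

Now write $Z=Z^+$ and $Z'=Z^-$, and run both in the clock of $Z$. Primes denote evaluation at $Z'$. Let $\tau^*$ be the first time at which $\varepsilon$ leaves $(0,h)$, or $|\varepsilon'|$ reaches $h$, or $|\varepsilon'|/\varepsilon$ leaves $(\frac12,2)$. Before $\tau^*$, the process $Z$ satisfies (15) and

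$$dZ'=(\varepsilon/\varepsilon')\,\sigma'\,d\bar W+(\varepsilon/\varepsilon')^2\,b'\,d\tau.$$

Both equations have bounded coefficients on this interval. Put

$$K=\sup_{\tau\le\tau^*}\big(\varepsilon+\min\{1,|Z-Z'|\}\big).$$

The initial values contribute at most $3\delta$ to $K$. The drifts contribute at most $C\min\{1,\tau^*\}\le C\sqrt{\tau^*}$. The Burkholder–Davis–Gundy inequality and (30) thus give

$$\mathbb EK^{3/2}\le C\big(\delta^{3/2}+\mathbb E(\tau^*)^{3/4}\big)\le C\delta\sqrt h. \tag{31}$$

Let $b_1$ be the first entry of $b$, and put $q=|s|^2+2\varepsilon b_1$. On the strip $|\varepsilon|\le h_0$ this function is positive, bounded, and Lipschitz. In the original time, each of the two solutions satisfies

$$d\varepsilon^2=2s\,d\mathbf W+q\,\varepsilon^{-2}dt.$$

Hence $Y=\varepsilon^2-\varepsilon'^2$ satisfies $Y(0)=0$ and

$$dY=dM-\frac{q'}{\varepsilon'^2}\,Y\,d\tau,\qquad dM=2\varepsilon(s-s')\,d\bar W+(q-q')\,d\tau$$

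with $M(0)=0$. The singular term has the sign opposite to $Y$. Integrating from the last zero of $Y$ gives $|Y(\tau^*)|\le2\sup_{\tau\le\tau^*}|M|$.

Put $\Lambda=\big|\varepsilon(\tau^*)-|\varepsilon'(\tau^*)|\big|$, so that $\Lambda\le|Y(\tau^*)|^{1/2}$. Both $|s-s'|$ and $|q-q'|$ are at most $CK$. For continuous local martingales the Burkholder–Davis–Gundy inequality holds with exponent $\frac12$ [11]. Together with Young's inequality, (30), and (31), it gives

$$\mathbb E\Lambda\le C\,\mathbb E\big[K(\tau^*)^{1/4}+(K\tau^*)^{1/2}\big]\le C\,\mathbb E\big[K^{3/2}+(\tau^*)^{3/4}\big]\le C\delta\sqrt h. \tag{32}$$

Let $H$ be the event that $\max\{\varepsilon,|\varepsilon'|\}=h$ at time $\tau^*$. Outside $H$, either both coordinates vanish or the ratio $|\varepsilon'|/\varepsilon$ equals $\frac12$ or $2$. In each case $\varepsilon(\tau^*)\le2\Lambda$. By (29),

$$(1-Ch)\delta\le\mathbb E\varepsilon(\tau^*)\le h\,\mathbb P(H)+2\,\mathbb E\Lambda.$$

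On $H$, one solution has reached the level $h$ and the other is at distance $\Lambda$ from it. Apply the exit estimate to $h-|\varepsilon|$ for the latter solution, in its own clock. Its conditional probability of reaching zero first is at most $C\Lambda/h$. Consequently, by (32),

$$\mathbb P(E^+\cap E^-)\ge\mathbb P(H)-\frac Ch\,\mathbb E\Lambda\ge(1-C\sqrt h)\frac\delta h.\qquad\square$$
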